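# Prediction Complexity of α-Loss Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rissanen's loss complexity shows that, for the α-loss $|y-\hat y|^\alpha$, the worst case mean loss of any predictor exceeds the minimized loss $L$ of a linear model by a term of order $\ln n$. He asked how tight this bound is. We show that for $1<\alpha<2$ the true excess is $(K+o(1))L^{\alpha/(\alpha+2)}$, where $K$ is the value of a Gaussian control problem, and we construct a predictor that reaches it. For a ball of parameters and isotropic regressors, a closed formula gives $K$ to within a factor that tends to one with the dimension. The logarithmic bound is thereby replaced by a polynomial one of the correct order for every α in $[1,2]$.**

***Index Terms*—α-loss functions, loss complexity, min-max bounds, prediction bound, stochastic control.**

## I. Introduction

In [13], Rissanen introduced the *loss complexity* and used it to bound the error of sequential prediction. Suppose that the best of a family of linear functions with $k$ parameters has α-loss $L$ on $n$ observations. Consider all data generating distributions, not necessarily i.i.d., under which the mean of this minimized loss is at most $L$. Let $V_n(L)$ be the smallest worst case mean loss of a predictor. For $1\le\alpha\le2$ and $L$ of order $n$, the main theorem of that paper [13, Theorem 3] gives

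$$V_n(L)\ge L+\frac{\alpha k}{2}\,\frac Ln\,\ln n+O(1).\tag{1}$$

The theorem has a companion bound for estimation, which is attained. Whether (1) can be attained was left open there.

For bounded outcomes, logarithmic rates are well established by the work of Yamanishi [17], Vovk [16], and others [7], [11]. Rakhlin and Sridharan [12] treated general losses, including the α-losses, in that setting. The constants in such results grow with the range of the outcomes, so they do not settle the present problem, where one observation may carry the whole loss $L$.

Without a bound on the outcomes, square-root rates are known at the two ends of the interval. They are due to Cesa-Bianchi, Long, and Warmuth [3] for $\alpha=2$ and to Long [9] for $\alpha=1$, and they are optimal when the regressors may be chosen adversarially. For $1<\alpha<2$ and $L$ of order $n$, the best upper bound we know of is the excess $O(\sqrt n)$ that comes from gradient descent [18]. The recent min-max results for small losses in [10] and [14] concern whole classes of linear or convex losses rather than a given α-loss.

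We show that neither $\ln n$ nor $\sqrt n$ is the answer. For $1<\alpha<2$, a convex parameter set, and any fixed bounded sequence of regressors with a nondegenerate limiting distribution,

$$V_n(L)=L+(K+o(1))\,L^{\alpha/(\alpha+2)},\qquad 0<K<\infty.\tag{2}$$

A lower bound of this order needs only the assumptions of [13]. The constant $K$ is defined by a variational formula, and we give explicit bounds for it. At $\alpha=1$ and $\alpha=2$ we determine only the order of the excess.

Several tools are borrowed. Symmetric two-point outcomes, and the resulting linear process with a quadratic offset, appear in the lower bounds of [12]. The predictor in Theorem 2 is the online Newton step [7] with weights that depend on the residuals, and its analysis uses a form of the potential lemma in [2]. That varying curvature can give rates between $\ln n$ and $\sqrt n$ was observed in [1]. Continuous limits of prediction games were studied in [4] and [6]. In Appendix B we smooth a value function as in [8] and correct it by the perturbed test function method of [5].

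## II. A Gaussian Problem Induced by α-Loss Functions

Let $x_1,x_2,\ldots$ be a fixed sequence in $R^k$, and let $\Omega\subset R^k$ be compact with nonempty interior. A predictor $f$ computes $\hat y_t$ from $y^{t-1}$ and the regressors. Write

$$L(y^n;\theta)=\sum_{t=1}^n|y_t-\theta'x_t|^\alpha,\qquad L^*(y^n)=\min_{\theta\in\Omega}L(y^n;\theta),\qquad L_f(y^n)=\sum_{t=1}^n|y_t-\hat y_t|^\alpha .$$

Let $G_n(L)$ be the set of densities $g$ on $R^n$ with $E_gL^*\le L$. This is the class (49) of [13]. Then

$$V_n(L)=\inf_f\ \sup_{g\in G_n(L)}E_gL_f(Y^n).$$

We use two conditions on the regressors, of which the first is assumption (44) of [13].

*Conditions:*

1) $n^{-1}\sum_{t\le n}x_tx_t'\to\Sigma>0$.

2) $|x_t|\le X$ for all $t$, and the empirical distribution of $x_1,\ldots,x_n$ converges weakly to a distribution $\mu$.

Throughout,

$$\nu=\frac{\alpha}{\alpha+2},\qquad c=\alpha(\alpha-1),\qquad \psi(e)=\alpha\,\mathrm{sgn}(e)\,|e|^{\alpha-1}.$$

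For $1\le\alpha\le2$, $R>0$, and $|D|\le R$,

$$|e|^\alpha-|e-D|^\alpha\le\psi(e)D-\frac c2\,(|e|+R)^{\alpha-2}D^2.\tag{3}$$

For $\alpha=1$ this is convexity. For $\alpha>1$ the function $\psi$ is absolutely continuous, and its derivative is at least $c(|e|+R)^{\alpha-2}$ between $e$ and $e-D$.

A large error thus has a large slope and, if $\alpha<2$, little curvature. Both hurt the predictor, but a large error also uses up the allowance $L$. The following problem describes this tradeoff in the limit, for $1<\alpha\le2$.

A *move* is a triple $(\tau,m,b)$, where $\tau\ge0$ is a duration, $m\in R^k$ is a center, and $b$ is a positive continuous function on $\{|x|\le X\}$ that gives the size of the errors. Put

$$Q(b)=\alpha^2\!\int b^{2\alpha-2}xx'\,d\mu,\qquad H(b)=c\!\int b^{\alpha-2}xx'\,d\mu,\qquad \ell(b)=\int b^\alpha\,d\mu .$$

A *plan* consists of a finite filtration $\mathcal F_0\subset\cdots\subset\mathcal F_J$ with, for each $j\ge1$:

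- a standard normal vector $Z_j\in R^k$ that is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;
- a move $(\tau_j,m_j,b_j)$ that is $\mathcal F_{j-1}$-measurable and takes finitely many values.

With

$$\Xi(\theta)=\sum_{j=1}^J\Big[\sqrt{\tau_j}\,(\theta-m_j)'Q(b_j)^{1/2}Z_j-\frac{\tau_j}2(\theta-m_j)'H(b_j)(\theta-m_j)\Big],\tag{4}$$

the *payoff* and the *cost* of the plan are

$$P=E\max_{\theta\in\Omega}\Xi(\theta),\qquad C=E\sum_{j}\tau_j\,\ell(b_j).$$

We call a plan *uniform* if each $b_j$ is constant as a function of $x$. For such a plan, $P$ and $C$ depend on the regressors only through $\Sigma$, and they are defined under Condition 1) alone.

## III. Prediction Complexity

We define the *prediction complexity* of the model class as

$$K=K_\alpha(\Omega,\mu)=\sup\frac{P}{C^{\nu}},\tag{5}$$

where the supremum is over all plans with $C>0$. Let $K_0\le K$ be the supremum over uniform plans.

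We have $K_0>0$. To see this, take one move with $b=1$ and $m$ interior to $\Omega$. Its payoff is at least $c_1\sqrt\tau-c_2\tau$ with $c_1>0$, which is positive for small $\tau$.

*Theorem 1:* Let $1<\alpha\le2$, let Condition 1) hold, and let $L=L_n\to\infty$ with $L=o(n^{1+\alpha/2})$. For every $\kappa<K_0$ and all large $n$ there is a density $g\in G_n(L)$ such that

$$E_gL_f(Y^n)\ge L+\kappa L^{\nu}\quad\text{for all predictors }f.\tag{6}$$

If Condition 2) also holds, the same is true for every $\kappa<K$.

*Proof:* We may take $\kappa>0$. Fix a plan, uniform in the first case, and a number $C'>C$ such that $P/C'^{\,\nu}>\kappa$. Define $\epsilon$ by $C'\epsilon^{-1-\alpha/2}=L$. Then

$$\epsilon\to0,\qquad n\epsilon\to\infty,\qquad \epsilon^{-\alpha/2}=(L/C')^\nu .$$

Let $I_1,\ldots,I_J$ be consecutive blocks of instants, starting at $t=1$, of lengths $\lfloor\tau_j/\epsilon\rfloor$. They occupy $O(1/\epsilon)=o(n)$ instants. With signs $\xi_t=\pm1$, put

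$$Y_t=m_j'x_t+\epsilon^{-1/2}b_j(x_t)\xi_t\quad(t\in I_j),\qquad \zeta_j=\alpha\sqrt\epsilon\sum_{t\in I_j}\xi_t\,b_j(x_t)^{\alpha-1}x_t .$$

To specify the signs, fix one of the finitely many values of the first $j$ moves. Under Condition 2),

$$\epsilon\sum_{t\in I_j}F(x_t)\to\tau_j\int F\,d\mu$$

for every continuous $F$. For uniform plans we need only $F=1$ and $F=xx'$, and Condition 1) supplies the corresponding limits. Condition 1) also implies $|x_t|^2/t\to0$, so $\sqrt\epsilon\,|x_t|\to0$ uniformly over the blocks.

If the signs are independent and fair, Lindeberg's theorem shows that $\zeta_j$ converges in law to $N(0,\tau_jQ(b_j))$. Its second moments converge as well. Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance [15, Theorem 6.9]. Hence the signs can be coupled with a standard normal vector $Z$ so that

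$$E\big|\zeta_j-\sqrt{\tau_j}\,Q(b_j)^{1/2}Z\big|^2\to0.\tag{7}$$

Draw the signs in $I_j$, using fresh randomness, from their conditional law given $Z=Z_j$ under this coupling. Given $\mathcal F_{j-1}$ and the signs of the earlier blocks, they are then independent and fair.

Let $\Theta\in\Omega$ be a measurable maximizer of (4). After the last block put $Y_t=\Theta'x_t$ for $t<n$. Put $Y_n=\Theta'x_n+B\xi_n$, where $\xi_n$ is a new fair sign and $B\ge0$ is a constant chosen below.

By convexity, $|u+v|^\alpha+|u-v|^\alpha\ge2|v|^\alpha$. Apply this at each $t\in I_j$, conditionally on $\mathcal F_{j-1}$ and the earlier signs, and also at $t=n$. For every predictor we get

$$EL_f\ge\Lambda+B^\alpha,\qquad \Lambda=\epsilon^{-\alpha/2}E\sum_j\sum_{t\in I_j}b_j(x_t)^\alpha=(C+o(1))\epsilon^{-1-\alpha/2}.\tag{8}$$

The $b_j$ are bounded away from zero. Taylor's formula therefore gives, uniformly in $\theta\in\Omega$ and in the signs,

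$$\epsilon^{\alpha/2}\sum_{t\in I_j}|Y_t-\theta'x_t|^\alpha=\sum_{t\in I_j}b_j(x_t)^\alpha-(\theta-m_j)'\zeta_j+\frac{\tau_j}2(\theta-m_j)'H(b_j)(\theta-m_j)+o(1).$$

With (7) this yields

$$EL(Y^n;\Theta)=\Lambda+B^\alpha-(P+o(1))\epsilon^{-\alpha/2},$$

where the $o(1)$ does not depend on $B$. Since $C'>C$, we can choose $B$ so that the left-hand side equals $L-1$. Then (8) becomes

$$EL_f\ge L-1+(P+o(1))(L/C')^\nu,$$

which exceeds $L+\kappa L^\nu$ for large $n$.

Finally, add to each $Y_t$ independent noise that is uniform on $[-\delta,\delta]$. The resulting law has a density. For small $\delta$ it satisfies $EL^*\le EL(Y^n;\Theta)\le L$. The noise has mean zero, so (8) remains true by Jensen's inequality. □

*Remarks:* These distributions spend the allowance $L$ on about $L^{2/(\alpha+2)}$ early observations, with errors of size about $L^{1/(\alpha+2)}$. The bound (1) instead comes from the normalized maximum-likelihood density, which spreads the loss over all $n$ observations.

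That density is supported on sequences whose best fitting parameter is interior to $\Omega$. Imposing the same restriction on $g$ does not change the conclusion when $\Omega$ is convex, both conditions hold, and $L=O(n)$. Indeed, take $\Theta$ in a slightly contracted copy of $\Omega$, which changes $P$ arbitrarily little. By convexity, replacing $\Theta$ by $\Theta+u$ lowers the loss on the blocks and at $t=n$ by at most

$$O(\epsilon^{-(\alpha+1)/2}+B^{\alpha-1})\,|u|=o(n)|u|.$$

It raises the remaining loss by at least $c_3n|u|^\alpha-2n\delta^\alpha$ with $c_3>0$. If $\delta\to0$, every minimizer over $R^k$ thus lies within $o(1)$ of $\Theta$.

## IV. Reachability of the Bound

We first describe a simple predictor. Let $\Omega$ be convex, let $|x_t|\le X$, and put $R=X\operatorname{diam}\Omega$. Start with $\theta_1\in\Omega$ and $A_0=aI$, $a>0$, and set

$$\hat y_t=\theta_t'x_t,\qquad e_t=y_t-\hat y_t,\qquad A_t=A_{t-1}+c\,(|e_t|+R)^{\alpha-2}x_tx_t'.\tag{9}$$

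Let $\theta_{t+1}$ be the point of $\Omega$ nearest to $\theta_t+\psi(e_t)A_t^{-1}x_t$ in the norm $\|u\|_{A_t}=(u'A_tu)^{1/2}$. Appendix A proves the next bound, in which neither $n$ nor the range of the outcomes appears.

*Theorem 2:* For $1<\alpha<2$, all $n$, all $y^n$, and all $\theta\in\Omega$, the predictor (9) satisfies

$$L_f-L(y^n;\theta)\le\frac a2|\theta-\theta_1|^2+M_1\Big(\frac{X^2L_f}{a}\Big)^{\alpha/2}+M_2\Big(\frac{X^2L_f}{a}\Big)^{2-2/\alpha},\tag{10}$$

where $M_2$ depends only on $\alpha$, $k$, and $R$, and

$$M_1=\frac{\alpha^\alpha}{2}\Big(\frac{k(2-\alpha)}{\alpha-1}\Big)^{1-\alpha/2}.$$

The exponents satisfy $0<2-2/\alpha<\alpha/2<1$.

Suppose now that $\Omega$, convex or not, lies in a ball of radius $r$. Run (9) on that ball, starting from its center, with $a=a_0L^\nu$. For $g\in G_n(L)$, inequality (10) shows that $E_gL_f$ is finite. Jensen's inequality then gives first $E_gL_f\le(1+o(1))L$, and next

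$$E_gL_f\le L+\big(a_0r^2/2+M_1X^\alpha a_0^{-\alpha/2}+o(1)\big)L^\nu.$$

Minimizing over $a_0$, we obtain, as $L\to\infty$ and uniformly in $n$,

$$V_n(L)\le L+(\bar K+o(1))L^\nu,\qquad \bar K=\frac1{2\nu}\big[\alpha M_1(rX)^\alpha\big]^{1-\nu}.\tag{11}$$

By Theorem 1, $K\le\bar K$. In particular, the number $\Gamma=\sup(P-C)$, taken over all plans, is finite:

$$0\le\Gamma\le\max_{C\ge0}\,(KC^\nu-C)=KC_0^\nu-C_0=\frac2\alpha\,C_0,\qquad C_0=(\nu K)^{1/(1-\nu)}.\tag{12}$$

To reach $K$ itself we need a finer predictor, which is constructed in Appendix B.

*Lemma:* Let $1<\alpha<2$, let $\Omega$ be convex, and let Conditions 1) and 2) hold. For each $\eta\in(0,1)$ there is a $T$ with the following property. For every sufficiently small $\epsilon$, some predictor satisfies

$$L_f-L^*\le(\Gamma+6\eta)\,\epsilon^{-\alpha/2}+(1+3\eta)\,\epsilon L_f\tag{13}$$

for all $n\ge T/\epsilon$ and all $y^n$.

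We can now prove the main result.

*Theorem 3:* Let $1<\alpha<2$, let $\Omega$ be convex, and let Conditions 1) and 2) hold. If $L=L_n\to\infty$ and $L=o(n^{1+\alpha/2})$, then

$$\inf_f\sup_{g\in G_n(L)}E_gL_f(Y^n)=L+(K+o(1))\,L^{\alpha/(\alpha+2)},\tag{14}$$

where $K$ is given by (5) and $0<K\le\bar K$. The same formula holds with the infimum and supremum interchanged. Moreover, there is a predictor whose loss is at most the right-hand side of (14) on every individual sequence with $L^*(y^n)\le L$.

*Proof:* Theorem 1 gives the lower bound in both orders, because one density serves for all predictors.

For the upper bound, define $\epsilon$ by $C_0\epsilon^{-1-\alpha/2}=L$. Then $\epsilon\to0$ and $n\epsilon\to\infty$, so the lemma applies. For every sequence,

$$L_f\le\frac{L^*+(\Gamma+6\eta)\epsilon^{-\alpha/2}}{1-(1+3\eta)\epsilon}.$$

The right-hand side is affine and increasing in $L^*$. Both claims therefore follow from its value at $L^*=L$. Since $\epsilon L=C_0\epsilon^{-\alpha/2}$ and $\epsilon^{-\alpha/2}=(L/C_0)^\nu$, that value is

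$$L+\big(\Gamma+C_0+O(\eta)+o(1)\big)(L/C_0)^\nu .$$

By (12), $\Gamma+C_0\le KC_0^\nu$. Letting $\eta$ tend to zero slowly completes the proof. □

The convention $\hat y_1=0$ of [13] does not affect (14). Replacing our first prediction by zero changes the mean loss by $O(L^{1-1/\alpha})=o(L^\nu)$.

The same arguments give the order of the excess over the whole range of α in (1).

*Corollary:* Let Condition 1) hold, and let $L/n$ be bounded away from zero and infinity. For large $n$, the excess $V_n(L)-L$ is at least a positive multiple of $n^{\alpha/(\alpha+2)}$ if $1<\alpha\le2$, and of $\sqrt n$ if $\alpha=1$. For bounded regressors these orders are exact.

*Proof:* For $\alpha>1$ the lower bound is Theorem 1.

For $\alpha=1$, let $\Omega$ contain the ball of radius $r_0$ about $m$. Let $N=\lfloor\delta n\rfloor$ with $\delta>0$ so small that $N<n$ and $r_0\sum_{t\le N}|x_t|\le L-1$. For $t\le N$ put $Y_t=m'x_t+r_0|x_t|\xi_t$ with independent fair signs. Let $s=\sum_{t\le N}\xi_tx_t$ and $\Theta=m+r_0s/|s|$, with $\Theta=m$ if $s=0$.

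On these instants every predictor has mean loss at least $r_0\sum|x_t|$, while $\Theta$ has loss $r_0\sum|x_t|-r_0|s|$. Since $E|s|^4\le3(E|s|^2)^2$, Hölder's inequality gives $E|s|\ge(E|s|^2/3)^{1/2}$, which is of order $\sqrt n$. Complete and smooth the sequence as in Theorem 1.

The upper bound for $1<\alpha<2$ is (11). For $\alpha=1$ and $\alpha=2$, run (9) on a ball containing $\Omega$ with $a=\sqrt n$, and use (17) below with $w_t\le X^2/a$. This recovers the known rates of [9] and [3]. □

We next show that the explicit constant $\bar K$ is close to $K$ in the isotropic case. Define the positive numbers $\pi_i$, which sum to one, and the number $\omega_k$ by

$$1-(1-u)^{\alpha/2}=\sum_{i\ge0}\pi_iu^{i+1},\qquad \omega_k=\sum_{i\ge0}\pi_i\,\frac{k}{k+2i}.$$

Then $\alpha/2=\pi_0\le\omega_k\le1$, and $\omega_k\to1$ as $k\to\infty$.

*Theorem 4:* In Theorem 3, let $\Omega$ be a ball of radius $r$, and let $\Sigma=(X^2/k)I$. Then

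$$\omega_k^{1-\nu}\,\bar K\le K\le\bar K.\tag{15}$$

In particular, $K>0.62\,\bar K$ always, and $K/\bar K\to1$ as $k\to\infty$ or $\alpha\to2$.

*Proof:* Translating $\Omega$ and the centers changes nothing. Multiplying $\Omega$ and the centers by $r$, the regressors by $X$, and the error sizes by $rX$ multiplies both $P$ and $C$ by $(rX)^\alpha$. So we may take $\Omega$ to be the unit ball and $X=1$.

Let $W_s$ be Brownian motion from the origin with covariance $sI/k$. Let $\sigma$ be its exit time from $\Omega$, so that $E\sigma=1$. Fix $\eta,\delta>0$ and put

$$v_s=1-|W_s|^2,\qquad b(s)^2=\frac{\alpha c\,(v_s+\eta)}{2k(2-\alpha)}\qquad(s<\sigma).$$

For $j\le\lceil\delta^{-2}\rceil$ and $s=(j-1)\delta$, take $Z_j=\sqrt{k/\delta}\,(W_{s+\delta}-W_s)$. If $s\ge\sigma$, use a fixed move of duration zero. Otherwise use

$$m_j=W_s,\qquad b_j=b(s),\qquad \tau_j=\frac{\alpha^4\delta}{16\,b_j^2}.$$

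These moves range over a compact set. Rounding them to finitely many values changes $P$ and $C$ arbitrarily little.

Bound the maximum of (4) from below by its value at $\theta=W_\sigma$. On $\{s<\sigma\}$, the linear term of stage $j$ is

$$\frac{\alpha^3}{4}\,b_j^{\alpha-2}(W_\sigma-W_s)'(W_{s+\delta}-W_s).$$

Given the past, the inner product has the same mean as $\min(\sigma-s,\delta)$, and $|W_\sigma-W_s|^2$ has mean $v_s$. Hence the quadratic term and the cost of the stage have a combined conditional mean of at most

$$\tau_j\Big(\frac{c\,(v_s+\eta)}{2k}\,b_j^{\alpha-2}+b_j^\alpha\Big)=\frac2\alpha\,\tau_jb_j^\alpha=\frac{\alpha^3}{8}\,b_j^{\alpha-2}\delta .$$

Let $\delta\to0$ by dominated convergence, and then $\eta\to0$ by monotone convergence. This gives

$$\Gamma\ge\frac{\alpha^3}8\Big(\frac{2k(2-\alpha)}{\alpha c}\Big)^{1-\alpha/2}E\int_0^\sigma v_s^{\alpha/2-1}\,ds.\tag{16}$$

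Itô's formula for $|W_s|^{2i+2}$ shows that

$$E\int_0^\sigma|W_s|^{2i}ds=\frac{k}{(i+1)(k+2i)}.$$

Since $(\alpha/2)(1-u)^{\alpha/2-1}=\sum_i(i+1)\pi_iu^i$, the expectation in (16) equals $2\omega_k/\alpha$. Thus $\Gamma\ge2^{-\alpha/2}M_1\omega_k$. By (12),

$$\nu K\ge(\alpha\Gamma/2)^{1-\nu}\ge\tfrac12(\alpha M_1\omega_k)^{1-\nu},$$

which is (15). Finally, $\omega_k^{1-\nu}\ge2^{-2/3}>0.62$. □

Theorem 4 covers, for instance, regressors made of sine and cosine pairs with distinct frequencies in $(0,\pi)$. It shows that the simple predictor (9) attains the optimal constant in the limit of large $k$. It also shows that $K$ grows like $(\alpha-1)^{-1/3}$ as $\alpha\downarrow1$, which is consistent with the jump of the exponent from $1/3$ to $1/2$ at $\alpha=1$. We do not have a closed form for $K$ at finite $k$.

*Example:* Take $k=1$, $x_t=1$, $\Omega=[-1,1]$, $\alpha=3/2$, and $L=n$. The bound (1) gives an excess of at least $0.75\ln n+O(1)$. Here $\bar K=1.401\ldots$ and $\omega_1>0.79$, so

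$$V_n(n)=n+(K+o(1))\,n^{3/7},\qquad 1.22<K<1.41 .$$

## Appendix A
## Proof of Theorem 2

Put

$$u_t=(|e_t|+R)^{\alpha-2},\qquad w_t=x_t'A_t^{-1}x_t,\qquad D_t=(\theta-\theta_t)'x_t .$$

Then $|D_t|\le R$. Projection onto a convex set does not increase the distance to its points, so

$$\|\theta_{t+1}-\theta\|_{A_t}^2\le\|\theta_t-\theta\|_{A_{t-1}}^2+cu_tD_t^2-2\psi(e_t)D_t+\psi(e_t)^2w_t .$$

Sum over $t$ and apply (3). For all $1\le\alpha\le2$ this gives

$$L_f-L(y^n;\theta)\le\frac a2|\theta-\theta_1|^2+\frac12\sum_t\psi(e_t)^2w_t.\tag{17}$$

Now let $1<\alpha<2$ and $\beta>0$. Jensen's inequality in an eigenbasis of $A_t$ gives

$$w_t^{1+\beta}\le X^{2\beta}x_t'A_t^{-1-\beta}x_t .$$

The function $A\mapsto\operatorname{tr}A^{-\beta}$ is convex on positive definite matrices. Its tangent at $A_t$ gives

$$\operatorname{tr}A_{t-1}^{-\beta}-\operatorname{tr}A_t^{-\beta}\ge\beta c\,u_t\,x_t'A_t^{-1-\beta}x_t .$$

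Summing, we get the following bound of the type found in [2]:

$$\sum_tu_tw_t^{1+\beta}\le\frac{k}{c\beta}\Big(\frac{X^2}a\Big)^\beta.\tag{18}$$

Let $s=|e_t|/(|e_t|+R)$. Both $(2-\alpha)^2/2$ and $(2-\alpha)^2/\alpha$ lie in $(0,1)$, so

$$1\le s^{(2-\alpha)^2/2}+(1-s)^{(2-\alpha)^2/\alpha}.$$

Multiplying by $|e_t|^{2\alpha-2}$ gives

$$|e_t|^{2\alpha-2}\le|e_t|^{\alpha^2/2}u_t^{1-\alpha/2}+R^{(2-\alpha)^2/\alpha}|e_t|^{2\alpha-2}u_t^{2/\alpha-1}.$$

Two applications of Hölder's inequality now yield

$$\sum_t|e_t|^{2\alpha-2}w_t\le L_f^{\alpha/2}\Big(\sum_tu_tw_t^{\frac2{2-\alpha}}\Big)^{1-\alpha/2}+R^{(2-\alpha)^2/\alpha}L_f^{2-2/\alpha}\Big(\sum_tu_tw_t^{\frac\alpha{2-\alpha}}\Big)^{2/\alpha-1}.$$

Apply (18) to the first sum with $\beta=\alpha/(2-\alpha)$, and to the second with $\beta=(2\alpha-2)/(2-\alpha)$. Substitution in (17) gives (10), with

$$M_2=\frac{\alpha^2}2\,R^{(2-\alpha)^2/\alpha}\Big(\frac{k(2-\alpha)}{2\alpha(\alpha-1)^2}\Big)^{2/\alpha-1}.\qquad\square$$

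## Appendix B
## Proof of the Lemma

For the first $N=\lfloor T/\epsilon\rfloor$ instants, the predictor follows the gradient of a smoothed value function of the Gaussian problem. It then switches to (9). With $e_t=y_t-\hat y_t$, write

$$C_1=\epsilon^{1+\alpha/2}\sum_{t\le N}|e_t|^\alpha,\qquad C_2=\epsilon^{1+\alpha/2}\sum_{t>N}|e_t|^\alpha .$$

For $\theta\in\Omega$, let $\Delta_1(\theta)$ and $\Delta_2(\theta)$ be the sums of $\epsilon^{\alpha/2}(|e_t|^\alpha-|y_t-\theta'x_t|^\alpha)$ over $t\le N$ and over $t>N$, respectively.

*1) The constants.* Suppose that (9) is started at time $N+1$ from a point $\theta^*\in\Omega$, with $a=a_0\epsilon^{-\alpha/2}$ and $\epsilon\le1$. After multiplication by $\epsilon^{\alpha/2}$, the last two terms in (10) add up to at most

$$M_1(X^2C_2/a_0)^{\alpha/2}+M_2(X^2C_2/a_0)^{2-2/\alpha}.$$

Both exponents lie in $(0,1)$. We can therefore fix $a_0$, independently of $\epsilon$, so large that

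$$\Delta_2(\theta)\le\frac{a_0}2|\theta-\theta^*|^2+\eta(1+C_2).\tag{19}$$

Put $\bar C=a_0(\operatorname{diam}\Omega)^2/(2\eta)$, and let $\sigma_0$ be the least eigenvalue of $\Sigma$. Fix $T$, and then $\rho\in(0,1]$, such that

$$\frac c2\Big(\frac{T\sigma_0}2-\bar CX^2\Big)\ge a_0,\qquad (b+\rho)^\alpha\le(1+\eta)b^\alpha+\frac\eta T\quad\text{for all }b\ge0.\tag{20}$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with these constants fixed. They are uniform in $t\le N$ and in the data.

*2) The value function.* Let $z=(S,A)$, where $S\in R^k$ and $A$ is any symmetric $k\times k$ matrix. Define

$$\Psi(z)=\max_{\theta\in\Omega}\big(\theta'S-\tfrac12\theta'A\theta\big),\qquad U(z)=\sup_{\text{plans}}\Big\{E\max_{\theta\in\Omega}\big[\theta'S-\tfrac12\theta'A\theta+\Xi(\theta)\big]-C\Big\}.$$

The expression in braces is convex and Lipschitz in $z$, with a constant that depends only on $\Omega$. Since $U(0)=\Gamma<\infty$, the function $U$ is finite, convex, and Lipschitz. A plan of zero duration shows that $U\ge\Psi$.

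For any move $(\tau,m,b)$, with $Q=Q(b)$ and $H=H(b)$, we claim that

$$U(S,A)\ge E\,U\big(S+\sqrt\tau\,Q^{1/2}Z+\tau Hm,\ A+\tau H\big)-\frac\tau2m'Hm-\tau\ell(b).\tag{21}$$

To see this, make the given move first. Expanding its term in (4) produces the new state shown in (21), the constant $-\tau m'Hm/2$, and a term of mean zero that does not involve $\theta$. Partition a large ball of states into finitely many small cells. If the new state falls in a cell, continue with an independent plan that is nearly optimal at one point of that cell. Otherwise stop. After padding with moves of duration zero, this is a plan. The error inside the ball is small because of the common Lipschitz constant. The error outside is small because $U-\Psi$ grows at most linearly. This proves (21).

Let $\tilde U$ be the convolution of $U$ with a smooth symmetric probability density of sufficiently small support. Then $\tilde U$ is convex, all its derivatives of positive order are bounded, and

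$$\Psi\le U\le\tilde U\le U+\eta .$$

Averaging translates of (21) shows that $\tilde U$ also satisfies (21). Denote derivatives by subscripts, and put

$$p(x,z)=x'\tilde U_{SS}\,x\ge0,\qquad q(x,z)=x'\tilde U_A\,x+\tfrac12(x'\tilde U_S)^2,$$

$$\varphi(b;p,q)=\tfrac12\alpha^2b^{2\alpha-2}p+c\,b^{\alpha-2}q-b^\alpha .$$

In (21) for $\tilde U$, take $m=\tilde U_S(z)$, subtract $\tilde U(z)$, divide by $\tau$, and let $\tau\to0$. For every $z$ and every positive continuous $b$ we obtain

$$\int\varphi\big(b(x);p(x,z),q(x,z)\big)\,d\mu(x)\le0.\tag{22}$$

For $|x|\le X$, the pairs $(p,q)$ stay in a fixed compact set. Since $2\alpha-2<\alpha$, the maximum

$$\varphi^*(p,q)=\max_{b\ge\rho}\varphi(b;p,q)$$

is then attained in a fixed interval $[\rho,b_{\max}]$, and it is continuous in $(p,q)$. A Borel function with values in this interval is a $\mu$-almost everywhere limit of continuous functions with values in it. So (22) extends to such Borel functions. Choosing near-maximizers from finer and finer grids gives $\int\varphi^*d\mu\le0$.

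Choose a polynomial $\tilde\varphi$ with $\varphi^*\le\tilde\varphi\le\varphi^*+\eta/T$ on the compact set of pairs $(p,q)$. Put $\Phi(x,z)=\tilde\varphi(p(x,z),q(x,z))$. The function $\Phi$ and all its derivatives are bounded for $|x|\le X$, and

$$\bar\Phi(z):=\int\Phi(x,z)\,d\mu(x)\le\eta/T.\tag{23}$$

*3) A correction for the regressors.* Inequality (23) holds only on the average over $x$. To use it at each instant, define for $0\le t\le N$

$$\chi_t(z)=\epsilon\sum_{s=t+1}^N\big[\Phi(x_s,z)-\bar\Phi(z)\big],\qquad U^t=\tilde U+\chi_t .$$

Let $d_t$ be the Wasserstein distance of order one between $\mu$ and the empirical distribution of $x_1,\ldots,x_t$. By Condition 2), $d_t\to0$. The function $\Phi$ and its first three derivatives in $z$ are Lipschitz in $x$, uniformly in $z$. Hence $\chi_t$ and its first three derivatives are, uniformly in $z$,

$$O\big(\epsilon\max_{s\le N}s\,d_s\big)=o(1).$$

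In particular, $U^0(0)\le\Gamma+2\eta$ for small $\epsilon$. Also $U^N=\tilde U\ge\Psi$.

*4) The first $N$ predictions.* Start with $z_0=(S_0,A_0)=0$, and predict

$$\hat y_t=x_t'\,U^t_S(z_{t-1}).$$

After observing $y_t$, put

$$b_t=\sqrt\epsilon\,|e_t|,\qquad\gamma_t=\psi(\sqrt\epsilon\,e_t),\qquad h_t=c\,(b_t+\rho)^{\alpha-2},\qquad \lambda_t=\sqrt\epsilon\,\gamma_t\hat y_t+\tfrac12\epsilon h_t\hat y_t^2,$$

and update $z_t=(S_t,A_t)$ by

$$S_t=S_{t-1}+(\sqrt\epsilon\,\gamma_t+\epsilon h_t\hat y_t)\,x_t,\qquad A_t=A_{t-1}+\epsilon h_t\,x_tx_t'.$$

Both $\hat y_t$ and $h_t$ are bounded. Thus $D=\theta'x_t-\hat y_t$ satisfies $\sqrt\epsilon\,|D|\le\rho$ for small $\epsilon$ and all $\theta\in\Omega$. Apply (3) with $\sqrt\epsilon\,e_t$, $\sqrt\epsilon\,D$, and $\rho$ in place of $e$, $D$, and $R$. Summing over $t$ gives

$$\Delta_1(\theta)\le\theta'S_N-\tfrac12\theta'A_N\theta-\sum_{t\le N}\lambda_t.\tag{24}$$

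Expand $U^t$ first along the increment $\sqrt\epsilon\,\gamma_tx_t$ of $S$, and then along the remaining increment of $z$, which is $O(\epsilon)$. With all derivatives taken at $z_{t-1}$,

$$\begin{aligned}U^t(z_t)-U^t(z_{t-1})-\lambda_t={}&\epsilon\Big[\tfrac12\gamma_t^2\,x_t'U^t_{SS}x_t+h_t\big(x_t'U^t_Ax_t+\tfrac12\hat y_t^2\big)\Big]\\&+\epsilon\,O\big(\gamma_t^2\min(1,\sqrt\epsilon|\gamma_t|)+\sqrt\epsilon|\gamma_t|+\epsilon\big).\end{aligned}$$

The minimum appears because both the second and the third derivatives are bounded.

Now $|\gamma_t|=\alpha b_t^{\alpha-1}$, $\min(1,u)\le u^{2-\alpha}$, and

$$(\alpha-1)(4-\alpha)=\alpha-(2-\alpha)^2<\alpha .$$

The remainder is therefore $o(\epsilon)(1+b_t^\alpha)$, however large the outcome is. By step 3), replacing $U^t$ by $\tilde U$ in the bracket, including in $\hat y_t$, causes an error of the same size. The bracket then becomes $\frac12\gamma_t^2p+h_tq$, with $p$ and $q$ evaluated at $(x_t,z_{t-1})$. Since $p\ge0$,

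$$\tfrac12\gamma_t^2p+h_tq\le\varphi(b_t+\rho;p,q)+(b_t+\rho)^\alpha\le\Phi(x_t,z_{t-1})+(b_t+\rho)^\alpha .$$

By the definition of $\chi_t$,

$$U^t(z_{t-1})-U^{t-1}(z_{t-1})=-\epsilon\big[\Phi(x_t,z_{t-1})-\bar\Phi(z_{t-1})\big].$$

Adding these relations and using (20) and (23), we get for small $\epsilon$

$$U^t(z_t)-U^{t-1}(z_{t-1})-\lambda_t\le\epsilon\big[3\eta/T+(1+2\eta)b_t^\alpha\big].$$

Since $\epsilon\sum_{t\le N}b_t^\alpha=C_1$, summation gives

$$\Psi(z_N)-\sum_{t\le N}\lambda_t\le\Gamma+5\eta+(1+2\eta)C_1.\tag{25}$$

*5) The switch.* Let $\theta^*$ be a measurably chosen point attaining $\Psi(z_N)$, and run (9) from $\theta^*$ as in step 1). Since $\Omega$ is convex, the first-order condition at $\theta^*$ gives

$$\theta'S_N-\tfrac12\theta'A_N\theta\le\Psi(z_N)-\tfrac12(\theta-\theta^*)'A_N(\theta-\theta^*).\tag{26}$$

It remains to pay for the first term in (19). We claim that

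$$\frac{a_0}2|\theta-\theta^*|^2\le\tfrac12(\theta-\theta^*)'A_N(\theta-\theta^*)+\eta C_1.\tag{27}$$

If $C_1\ge\bar C$, this follows from the definition of $\bar C$. Otherwise, fewer than $\bar C/\epsilon$ instants have $b_t>1$, and at all other instants $h_t\ge c/2$. Condition 1) and (20) then give, for small $\epsilon$,

$$A_N\ge\frac c2\Big(\epsilon\sum_{t\le N}x_tx_t'-\bar CX^2I\Big)\ge a_0I,$$

which proves (27).

Combining (19) with (24)–(27), we obtain for every $\theta\in\Omega$

$$\Delta_1(\theta)+\Delta_2(\theta)\le\Gamma+6\eta+(1+3\eta)(C_1+C_2).$$

Division by $\epsilon^{\alpha/2}$ gives (13). □
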